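\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Compressing the Whole Width of Graph Transformers\\ for Transductive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
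\maketitle

\begin{abstract}
A transductive model is evaluated on one fixed graph, so a compressed model only has to agree with it on the $n$ nodes of that graph. For Graph Transformers of constant depth with bounded norms, it is known that queries and keys can be reduced to dimension $\bigO(\eps^{-2}\log n)$ with error $\eps$. Reducing the values and feed-forward layers has required low-rank or clustering assumptions. In this work, we remove these assumptions for smooth activations such as GELU, SiLU and $\tanh$. The \emph{whole} network can be compressed to width $\bigO(\eps^{-2}\log n)$, at the same depth, while preserving every attention score and every class score of every node. We prove that this width is optimal for preserving attention scores. We also show that the result fails for ReLU, where width $\Omega(\sqrt{n/\log n})$ can be necessary. For ReLU and all other Lipschitz activations, we prove that almost low-rank embeddings suffice to compress every layer, with a guarantee for all nodes.
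\end{abstract}

\section{Introduction}

Many learning problems on social, biological and commercial networks ask for a label at each node of one large graph. The graph and all node features are available during training, and only some of the labels are hidden. This is the \emph{transductive} setting. Graph Transformers are widely used for it, with either full attention or a sparse attention pattern \citep{exphormer,spexphormer}.

With $n$ nodes, $m$ attention edges and hidden dimension $D$, a Transformer layer costs $\bigO(nD^2+mD)$ operations. Sparse patterns reduce $m$. \citet{source} asked how far $D$ can be reduced, for networks of constant depth whose embeddings and weight matrices have bounded norms. Their general result (Theorem~3.3) applies the Johnson--Lindenstrauss transform (JLT) to the queries and keys, reducing them to dimension $\bigO(\eps^{-2}\log n)$. The values, feed-forward layers and embeddings keep dimension $D$, so the cost of a layer keeps its order. Their other results need structure in the embeddings. Even when the embeddings are almost low-rank, their Theorem~4.2 leaves the activation layer at dimension $D$.

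The difficulty is that the activation acts on coordinates, and a random projection mixes coordinates. Recent results for multilayer perceptrons do not overcome it in this setting. For example, \citet{wang} compress networks with analytic activations to width $\bigO((\log(1/\eps))^{d_{in}})$, which is exponential in the effective input dimension $d_{in}$.

In this work, we show that the JLT dimension suffices for the entire network when the activation is smooth (Theorem~\ref{thm:main}). The width does not depend on $D$, on the input dimension, or on any rank, and the result holds for every attention pattern. We complement it with two lower bounds. Dimension $\Omega(\eps^{-2}\log n)$ is needed to preserve the attention scores (Theorem~\ref{thm:lower}), and ReLU networks can need polynomial width (Theorem~\ref{thm:relu}). Some further assumption is therefore necessary for ReLU. We show that the almost low-rank assumption of \citet{source} is enough to compress all layers, including the activation layer (Theorem~\ref{thm:lowrank}).

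\section{Notation \& Assumptions}
\label{sec:notation}

\paragraph{Graphs} There are $n\ge2$ nodes, whose features are the columns $x_i$ of $\X\in\R^{d_{in}\times n}$. Node $i$ attends to a nonempty set $\mathcal N(i)\subseteq[n]$. These sets are arbitrary.

\paragraph{Transformer Formulation} We use the model of \citet{source}. Set $h_i^{(0)}=x_i$ and, for $\ell=0,\dots,L-1$,
\begin{align*}
a_{ij}^{(\ell)}&=\frac{\exp\big(\W_Q^{(\ell)}h_i^{(\ell)}\cdot\W_K^{(\ell)}h_j^{(\ell)}\big)}{\sum_{j'\in\mathcal N(i)}\exp\big(\W_Q^{(\ell)}h_i^{(\ell)}\cdot\W_K^{(\ell)}h_{j'}^{(\ell)}\big)}\qquad(j\in\mathcal N(i)),\\
z_i^{(\ell)}&=\W_1^{(\ell)}\sum_{j\in\mathcal N(i)}a_{ij}^{(\ell)}\W_V^{(\ell)}h_j^{(\ell)},
\qquad h_i^{(\ell+1)}=\W_2^{(\ell)}\sigma\big(z_i^{(\ell)}\big).
\end{align*}
The activation $\sigma$ acts on each coordinate, and the output is $\T(\X)_i=h_i^{(L)}$. A network has \emph{width $d$} if $\W_Q^{(0)},\W_K^{(0)},\W_V^{(0)}$ are $d\times d_{in}$ and all its other matrices are $d\times d$. The reference network $\T$ has width $D$. Every compressed network $\That$ that we construct has exactly this form, with the same depth, activation and attention pattern as $\T$.

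\paragraph{Other Notation} Hats mark quantities of the compressed network. We write $\norm{\cdot}$ for the Euclidean norm, $\odot$ for the coordinatewise product, $\one$ for the all-ones vector, and $x(b)$ for coordinate $b$ of $x$. For a random scalar or vector $Y$, we set $\norm{Y}_{L^p}=(\E\norm{Y}^p)^{1/p}$. See also Table~\ref{tab:notation}.

\paragraph{Assumptions} As in \citet{source}, the reference network satisfies $\norm{h_i^{(\ell)}}\le\sqrt\alpha$, its weight matrices have operator norm at most $\beta$, and $\alpha,\beta,L$ are constants. We include the output $\ell=L$ in the first condition; if $\sigma(0)=0$, this only changes the constant $\alpha$. The compressed network is not required to obey these norm bounds. Constants in $\bigO(\cdot)$ depend only on $\alpha,\beta,L$ and $\sigma$.

We call $\sigma$ \emph{smooth} if each derivative $\sigma',\sigma'',\dots$ exists and is bounded on $\R$. GELU, SiLU, softplus, $\tanh$ and the sigmoid are all smooth.

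\section{Reducing the Whole Network to the JLT Dimension}

The outputs of a narrow network lie in $\R^d$, so we compare them with the reference outputs through a linear decoder $\U\in\R^{D\times d}$. A small Euclidean error in $\R^D$ is not always possible. For instance, take one $\tanh$ layer with identity weights, $x_i=e_i$ and $\mathcal N(i)=\{i\}$. Its outputs $\tanh(1)e_i$ have mean squared distance at least $\tanh^2(1)(1-d/n)$ from every $d$-dimensional subspace. As with the JLT itself \citep{jl}, what can be preserved is a prescribed family of dot products. Our main result is the following. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $\sigma$ be smooth, let $0<\eps<1$, and let $\mathcal U\subset\R^D$ be any finite set of vectors of norm at most $1$. There exist a Transformer $\That$ of width
\[
d=\bigO\!\left(\frac{\log(n+\abs{\mathcal U})}{\eps^2}\right)
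\]
and a matrix $\U\in\R^{D\times d}$ such that
\[
\big|u\cdot\big(\T(\X)_i-\U\That(\X)_i\big)\big|\le\eps\qquad\text{for all }i\in[n]\text{ and }u\in\mathcal U.
\]
In addition, every attention score satisfies $e^{-\eps}\le a_{ij}^{(\ell)}/\widehat a_{ij}^{(\ell)}\le e^{\eps}$.
\end{theorem}

For node classification, take $\mathcal U$ to be the rows of a linear classifier, scaled to have norm at most $1$. With up to polynomially many classes, width $d=\bigO(\eps^{-2}\log n)$ then preserves every class score at every node. After the input has been projected, each layer costs $\bigO(nd^2+md)$. Taking $\mathcal U$ to be a net gives a Euclidean guarantee.

\begin{corollary}\label{cor:euclid}
Let $\sigma$ be smooth and let $\W_{out}$ be a linear map on $\R^D$ of operator norm at most $1$. Suppose that all vectors $\W_{out}\T(\X)_i$ are within distance $\eps$ of a $\rho$-dimensional subspace, as they are whenever $\W_{out}$ has $\rho$ rows. Then there exist a Transformer $\That$ of width $\bigO((\rho+\log n)/\eps^2)$ and a matrix $\U$ with $\norm{\W_{out}\T(\X)_i-\U\That(\X)_i}\le3\eps$ for all $i$. The attention guarantee of Theorem~\ref{thm:main} also holds.
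\end{corollary}

The proof of Theorem~\ref{thm:main} starts by treating the attention scores as fixed. We build a random network of \emph{constant expected size} that estimates a linear function of the embeddings with bounded variance and bias $\bigO(\eps)$. It is based on the identity
\begin{equation}\label{eq:phi}
\sigma(z)=\sigma(0)\one+z\odot\varphi(z),\qquad\varphi(t)=\int_0^1\sigma'(\theta t)\,d\theta .
\end{equation}
We estimate the vector $\varphi(z)$ by $f(z)\,\omega$. Here $\omega$ is a random vector that does not depend on $z$, and the scalar $f(z)$ uses only a few linear measurements of $z$. Then $u\cdot(z\odot\varphi(z))$ is estimated by $f(z)\,\big((u\odot\omega)\cdot z\big)$, which takes just one more measurement.

There are two sources of bias: each measurement mixes many coordinates, and $z$ is itself only estimated by the previous layers. We cancel each source with a telescoping series and sample one term of the resulting double series. Smoothness makes the terms decay faster than their cost grows. Finally, we run $\bigO(\eps^{-2}\log n)$ independent copies side by side, and the dot product inside the attention mechanism averages them.

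\section{Exploring the Limits of Compression}

We now ask whether the width in Theorem~\ref{thm:main} can be improved, and what happens without smoothness.

\subsection{Optimality of the Width}

Lower bounds for the JLT do not apply directly to attention. Queries and keys may be embedded differently and with arbitrary norms, and the softmax ignores a shift of each row. The next theorem shows that these freedoms save at most a constant factor. Its proof (Appendix~\ref{app:lower}) adapts the counting argument of \citet{ln}.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $n^{-1/3}\le\eps\le1/8$. There are an input $\X$ and a one-layer Transformer with full attention and $\alpha=\beta=1$ with the following property. If queries and keys $\widehat q_i,\widehat k_j\in\R^d$ produce scores with $e^{-\eps}\le a_{ij}/\widehat a_{ij}\le e^\eps$ for all $i,j$, then $d=\Omega(\eps^{-2}\log n)$.
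\end{theorem}

Thus, for smooth activations, $\abs{\mathcal U}\le n^{\bigO(1)}$ and $\eps$ in this range, the worst-case width needed for the guarantees of Theorem~\ref{thm:main} is $\Theta(\eps^{-2}\log n)$.

\subsection{Incompressible ReLU Networks}

\citet{vss} showed that ReLU networks with bounded operator norms can fit arbitrary labels on many points, provided the input dimension is large. For a width lower bound we need a small input dimension, since the first layer of a narrow network has $d\cdot d_{in}$ parameters. In Appendix~\ref{app:relu}, we use one ReLU layer to turn $n$ inputs of dimension $\bigO(n^{1/4})$ into orthogonal vectors, and a second layer to label them.

\begin{theorem}\label{thm:relu}
Fix a constant $L'$ and let $n$ be sufficiently large. There are an input $\X$ and a two-layer $\ReLU$ Transformer $\T$, with $\mathcal N(i)=\{i\}$, $D=\bigO(n)$ and $\alpha=\beta=1$, with the following property. If a $\ReLU$ Transformer $\That$ with the same pattern, $L'$ layers and width $d$ satisfies
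\[
\abs{e_1\cdot\T(\X)_i-\widehat u\cdot\That(\X)_i}\le1/40\qquad\text{for all }i\in[n]
\]
for some $\widehat u\in\R^d$, then $d=\Omega(\sqrt{n/\log n})$.
\end{theorem}

The query and key reduction of \citet{source} allows every Lipschitz activation and gives a Euclidean error in $\R^D$. Theorem~\ref{thm:relu} and the $\tanh$ example show that neither feature can be kept once the whole network has logarithmic width.

\subsection{Almost Low-rank Embeddings with Any Activation}

For general activations, we return to the hypothesis of Theorem~4.2 of \citet{source}. Their Proposition~4.3 reduces an activation layer by leverage score sampling, but only for $99\%$ of the nodes. As they note, errors at the remaining nodes can spread through attention. We obtain a guarantee for all nodes.

\begin{theorem}\label{thm:lowrank}
Let $\sigma$ be $1$-Lipschitz, $0<\eps<1/2$ and $1\le\rho\le n$. Suppose that the inputs $x_i$ are within distance $\eps$ of a subspace of dimension at most $\rho$, and that the same holds in each layer for the vectors $\sigma(z_i^{(\ell)})$. There exist a Transformer $\That$ of width
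\[
d=\bigO\!\left(\frac\rho\eps\min\Big\{\log n,\ \rho\log\frac\rho\eps\Big\}\right)
\]
and a matrix $\U\in\R^{D\times d}$ such that $\norm{\T(\X)_i-\U\That(\X)_i}=\bigO(\eps)$ for all $i$, and $a_{ij}^{(\ell)}/\widehat a_{ij}^{(\ell)}=1+\bigO(\eps)$ for all attention scores. Outside the activation layers, only $\bigO(\rho)$ coordinates are used.
\end{theorem}

The proof (Appendix~\ref{app:lowrank}) samples by the leverage scores of a subspace that also contains the \emph{inputs} of the activation. The Lipschitz condition then prevents the residual from being large on a coordinate that is rarely sampled.

\section{Conclusion, Limitations \& Future Work}

We have shown that Graph Transformers with smooth activations can be compressed in every layer to the optimal width $\Theta(\eps^{-2}\log n)$, with no rank or clustering assumption. For ReLU this is impossible in general, but almost low-rank embeddings restore compressibility.

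Our results are asymptotic, and we report no experiments. The constant in Theorem~\ref{thm:main} grows very quickly with $L$, and the construction uses finite differences, which produce large weights. We also rely on the normalization of Section~\ref{sec:notation}, in which embedding norms do not grow with $D$. It remains open to find the best dependence on $L,\alpha,\beta$, to obtain the same width with bounded weights, and to determine the optimal width for ReLU.

\appendix

\section{Notation Table}

\begin{table}[h]
\centering
\caption{The main symbols.}
\label{tab:notation}
\begin{tabular}{l|l}
\toprule
Notation & Definition\\
\midrule
$n,\ m,\ L$ & Numbers of nodes, attention edges and layers\\
$d_{in},\ D,\ d$ & Input dimension, reference width and compressed width\\
$\sqrt\alpha,\ \beta$ & Bounds on embedding norms and operator norms\\
$h_i^{(\ell)},\ z_i^{(\ell)}$ & Input of layer $\ell$, and input of its activation, at node $i$\\
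$a_{ij}^{(\ell)},\ \widehat a_{ij}^{(\ell)}$ & Reference and compressed attention scores\\
$h_i^{(\ell)}[\A]$ & Reference embedding when the attention scores are replaced by $\A$\\
$\mathcal U,\ \U$ & Set of output directions, and linear decoder\\
$\varphi$ & The function in \eqref{eq:phi}\\
$\rho$ & A bound on a rank\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Compression of Neural Networks} The closest work is \citet{source}, whose query and key reduction also appears in \citet{spexphormer}. We take from it the model, the assumptions, and the way errors are propagated through the softmax. The bound of \citet{wang} holds uniformly on an input domain and is much better than ours in $\eps$ when $d_{in}$ is constant. It is exponential in $d_{in}$, however, and its constants depend on the given network. \citet{egm} prove that wide perceptrons can be pruned by a constant fraction while controlling an average loss. \citet{lsy} analyze hashed layers for inputs on low-dimensional sets. \citet{vss} found that ReLU and smooth activations behave differently under operator norm bounds, in terms of sample complexity. Theorems~\ref{thm:main} and~\ref{thm:relu} give such a separation for width.

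\paragraph{Theoretical Tools} Passing unbiased random estimators through the layers of a smooth network is an idea of \citet{dg}, who use it to bound description length. Our measurements resemble CountSketch \citep{ccf}. The first telescoping series is a variant of iterated bias correction \citep{kz}. The second is a higher-order version of the antithetic differences of \citet{bg}. Sampling one term of a series follows \citet{rg}, and \citet{sw} nest such estimators using higher moments at inner levels, as we do. Implementing derivatives of an activation by finite differences is classical \citep{mhaskar}. The new step is to combine these tools into an estimator of an entire activation layer that a constant expected number of neurons can evaluate.

For the lower bound, the rank inequality of \citet{alon} gives Theorem~\ref{thm:lower} up to a factor $\log(1/\eps)$. \citet{ln} removed this factor for Euclidean embeddings, and we use their family of sparse vectors. Leverage score sampling was applied to Lipschitz nonlinearities by \citet{ghm}, for active learning of one neuron.

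\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout this subsection, $C$ denotes a constant that may change from line to line. It may depend on $\alpha,\beta,L,\sigma$ and on the parameters $p,s,\gamma,M$ of the lemma at hand. It never depends on $n,D,d_{in}$ or $\eps$.

We use two standard inequalities. Khintchine's inequality states that, for $p\ge2$, independent uniform signs $\zeta_t$ and fixed Euclidean vectors $v_t$,
\begin{equation}\label{eq:kh}
\Big\lVert\sum_t\zeta_tv_t\Big\rVert_{L^p}\le\sqrt p\,\Big(\sum_t\norm{v_t}^2\Big)^{1/2}.
\end{equation}
By symmetrization, the average $\bar x$ of $N$ independent copies of a random vector $x$ therefore satisfies
\begin{equation}\label{eq:mean}
\norm{\bar x-\E x}_{L^p}\le2\sqrt{p/N}\,\norm{x}_{L^p}.
\end{equation}
Bernstein's inequality \citep[Section~2.8]{blm} states that if $\E\abs Y^p\le\frac{p!}2vc^{p-2}$ for all integers $p\ge2$, then the average $\bar Y$ of $R$ independent copies of $Y$ satisfies
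\begin{equation}\label{eq:bern}
\Pr\big(\abs{\bar Y-\E Y}>t\big)\le2\exp\Big(-\frac{Rt^2}{2(v+ct)}\Big).
\end{equation}

\subsubsection{Estimating the activation from an exact input}

Let $\theta$ be uniform on $[0,1]$ and set $\psi(t)=\sigma'(\theta t)$. Then $\E\psi(t)=\varphi(t)$, and $\psi$ and each of its derivatives are bounded uniformly in $\theta$. Independently of $\theta$, let $\xi_0,\xi_1,\ldots\in\{-1,0,1\}^D$ have mutually independent entries, with $\Pr(\xi_k(b)=1)=\Pr(\xi_k(b)=-1)=2^{-k-2}$. For $k\ge0$, define
\[
f_k(x)=\sum_{S\subseteq\{0,\dots,k-1\}}(-1)^{\abs S}\,\psi\Big(\xi_k\cdot x+\sum_{t\in S}\xi_t\cdot x\Big).
\]
Let $\mathcal E_{k,b}$ be the event that $\xi_k(b)=1$ and $\xi_t(b)=0$ for all $t<k$. Define $\omega_k\in\R^D$ by $\omega_k(b)=1/\Pr(\mathcal E_{k,b})$ on this event and $\omega_k(b)=0$ otherwise. Since $\prod_{t\ge0}(1-2^{-t-1})\ge1/4$, we have
\begin{equation}\label{eq:omega}
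\norm{\omega_k}_\infty\le2^{k+4}.
\end{equation}

\begin{lemma}\label{lem:exact}
Let $p\ge2$ and let $s\ge1$ be an integer. The following hold for all fixed $x,\mu\in\R^D$ and all integers $k\ge0$, $\kappa\ge1$.
\begin{enumerate}
\item[(a)] $\norm{f_k(x)}_{L^p}\le C\,2^{k-sk/p}(1+\norm x)^s$.
\item[(b)] $\big\lVert\sum_{k<\kappa}\E[f_k(x)\,\omega_k]-\varphi(x)\big\rVert_\infty\le C\,2^{\kappa-s\kappa/2}(1+\norm x)^s$.
\item[(c)] If $P_k$ is the Taylor polynomial of $f_k$ at $\mu$ of degree $s-1$, then $\norm{f_k(x)-P_k(x)}_{L^p}\le C\,2^k\norm{x-\mu}^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the support of $\xi_t$ and apply \eqref{eq:kh}. Then apply Jensen's inequality with weights $x(b)^2/\norm x^2$. This gives
\begin{equation}\label{eq:sparse}
\E\abs{\xi_t\cdot x}^p\le p^{p/2}\,\E\Big(\sum_b\xi_t(b)^2x(b)^2\Big)^{p/2}\le p^{p/2}\,2^{-t}\norm x^p .
\end{equation}
Also, for $k\ge s$ and real numbers $y,y_0,\dots,y_{k-1}$,
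\begin{equation}\label{eq:diff}
\Big|\sum_{S\subseteq\{0,\dots,k-1\}}(-1)^{\abs S}\psi\Big(y+\sum_{t\in S}y_t\Big)\Big|\le2^{k-s}\sup\abs{\psi^{(s)}}\prod_{t=k-s}^{k-1}\abs{y_t}.
\end{equation}
Indeed, fixing $S\cap\{0,\dots,k-s-1\}$ splits the sum into $2^{k-s}$ finite differences of order $s$. Up to sign, each is an integral of $\psi^{(s)}$ over a box with side lengths $\abs{y_{k-s}},\dots,\abs{y_{k-1}}$. For $k<s$, the left side of \eqref{eq:diff} is at most $2^s\sup\abs\psi\le C$.

(a) For $k<s$, use the last bound. For $k\ge s$, apply \eqref{eq:diff} with $y_t=\xi_t\cdot x$. The $s$ factors are independent, and each has $L^p$ norm at most $C2^{-k/p}\norm x$ by \eqref{eq:sparse}.

(b) Fix $b$, and let $Y_t=\sum_{b'\ne b}\xi_t(b')x(b')$. These variables are independent of each other and of the events $\mathcal E_{k,b}$. For fixed $\theta$, define commuting operators by $(T_tg)(y)=\E g(y+Y_t)$. On $\mathcal E_{k,b}$ we have $\xi_k\cdot x=x(b)+Y_k$, and $\xi_t\cdot x=Y_t$ for $t<k$. Hence
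\[
\E[f_k(x)\,\omega_k(b)\mid\theta]=\Big(T_k\prod_{t<k}(I-T_t)\,\psi\Big)(x(b)).
\]
These operators telescope:
\[
\sum_{k<\kappa}T_k\prod_{t<k}(I-T_t)=I-\prod_{t<\kappa}(I-T_t).
\]
After averaging over $\theta$, the identity contributes $\varphi(x(b))$. The remaining product contributes the expectation of the alternating sum in \eqref{eq:diff}, with $k=\kappa$, $y=x(b)$ and $y_t=Y_t$. We bound it as in (a) with $p=2$, applying \eqref{eq:sparse} to $x$ with coordinate $b$ set to zero.

(c) Each of the $2^k$ terms of $f_k$ has the form $\pm\psi(\eta\cdot x)$, where $\eta$ is a sum of distinct vectors $\xi_t$. Its Taylor remainder is at most $C\abs{\eta\cdot(x-\mu)}^s$. By \eqref{eq:sparse} with exponent $ps$,
\[
\norm{\eta\cdot(x-\mu)}_{L^{ps}}\le\sqrt{ps}\sum_{t\ge0}2^{-t/(ps)}\norm{x-\mu}\le C\norm{x-\mu}.
\]
Summing over the terms proves the claim.
\end{proof}

\subsubsection{Estimating the activation from noisy inputs}

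Now suppose that we only see independent copies $x^1,x^2,\dots$ of a random vector with mean $\mu$. Fix an integer $K\ge1$. For $g:\R^D\to\R$, define
\[
\mathcal Bg(y_1,\dots,y_K)=\frac1{K!}\sum_{\emptyset\ne S\subseteq[K]}(-1)^{K-\abs S}\abs S^K\,g\Big(\frac1{\abs S}\sum_{t\in S}y_t\Big).
\]
For $\nu\ge0$, split the first $K2^\nu$ samples into $K$ blocks of equal size, and let $B_\nu g$ be the value of $\mathcal Bg$ at the $K$ block averages. Set $\Delta_0g=B_0g$. For $\nu\ge1$, split each block into two halves with averages $y_t^0$ and $y_t^1$, and set
\[
\Delta_\nu g=B_\nu g-2^{-K}\sum_{e\in\{0,1\}^K}\mathcal Bg\big(y_1^{e_1},\dots,y_K^{e_K}\big).
\]
Both $B_\nu g$ and $\Delta_\nu g$ are linear combinations of values of $g$. The number of terms and the coefficients are bounded in terms of $K$ alone, and every evaluation point is an average of at least $2^{\nu-1}$ distinct samples.

\begin{lemma}\label{lem:polar}
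If $g$ is bounded and continuous, then $\sum_{\nu=0}^\kappa\E\Delta_\nu g=\E B_\kappa g$. If $P$ is a polynomial of degree at most $K$, then $\E B_\nu P=P(\mu)$ for all $\nu\ge0$, and $\Delta_\nu P=0$ for all $\nu\ge1$.
\end{lemma}

\begin{proof}
For $\nu\ge1$, each $\mathcal Bg(y_1^{e_1},\dots,y_K^{e_K})$ has the distribution of $B_{\nu-1}g$. So the expectations telescope.

The function $P^*(y,t)=t^KP(y/t)$ is a homogeneous polynomial of degree $K$. By the polarization identity, its symmetric $K$-linear form, evaluated at $(y_1,1),\dots,(y_K,1)$, equals
\[
\frac1{K!}\sum_{S\subseteq[K]}(-1)^{K-\abs S}P^*\Big(\sum_{t\in S}y_t,\ \abs S\Big)=\mathcal BP(y_1,\dots,y_K).
\]
Thus $\mathcal BP$ is affine in each argument, and $\mathcal BP(\mu,\dots,\mu)=P(\mu)$. Independence of the blocks gives $\E B_\nu P=P(\mu)$. Expanding each block average as $(y_t^0+y_t^1)/2$ gives $\Delta_\nu P=0$.
\end{proof}

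A \emph{gate of size $J$} is a map of the form
\begin{equation}\label{eq:gate}
G(x^1,\dots,x^J)=\Big(\sum_{t=1}^Jc_t\,\sigma'\Big(\sum_{r=1}^Jw_{tr}\cdot x^r\Big)\Big)\,\omega,
\qquad c_t\in\R,\quad w_{tr},\omega\in\R^D .
\end{equation}

\begin{lemma}\label{lem:gate}
Let $p\ge2$, $\gamma>0$ and $s=\lceil\max\{12p,32/\gamma\}\rceil$. For every $D$ and $0<\eps<1$ there is a random gate $G$, of random size $J$, with the following properties.
\begin{enumerate}
\item[(a)] $\E J^2\le C$, and $\norm G_\infty\le C\eps^{-\gamma}$ for every realization and every input.
\item[(b)] Let $x^1,x^2,\dots$ be any i.i.d.\ vectors, independent of the gate, with mean $\mu$ and $\norm{x^1}_{L^{ps}}\le M$. Then
\[
\E\norm{G(x^1,\dots,x^J)}_\infty^p\le C,\qquad\norm{\E G(x^1,\dots,x^J)-\varphi(\mu)}_\infty\le C\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=s-1$ and $\kappa=\lceil(4/s)\log_2(1/\eps)\rceil$. Independently of $\theta$ and the $\xi_t$, draw a pair $(k,\nu)$ with $0\le k<\kappa$ and $0\le\nu\le\kappa$, with probability $\pi_{k\nu}$ proportional to $8^{-k-\nu}$. The normalizing sum lies in $[1,2]$, so $\frac128^{-k-\nu}\le\pi_{k\nu}\le8^{-k-\nu}$. Define
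\[
G=\pi_{k\nu}^{-1}\,(\Delta_\nu f_k)\,\omega_k .
\]

(a) The scalar $\Delta_\nu f_k$ is a combination of at most $C2^k$ values of $\sigma'$, each taken at a linear function of $K2^\nu$ samples. After padding with zeros, $G$ is a gate of size $J\le C2^{k+\nu}$. Therefore $\E J^2\le C\sum_{k,\nu}8^{-k-\nu}4^{k+\nu}\le C$. By \eqref{eq:omega} and the boundedness of $\sigma'$,
\[
\norm G_\infty\le C\,8^{k+\nu}\,2^k\,2^k\le C\,2^{8\kappa}\le C\eps^{-32/s}\le C\eps^{-\gamma}.
\]

(b) Let $v$ be an evaluation point of $B_\nu$ or $\Delta_\nu$. Then $\norm v_{L^{ps}}\le M$, and $\norm{v-\mu}_{L^{ps}}\le C2^{-\nu/2}$ by \eqref{eq:mean}. Conditioning on $v$ and using parts (a) and (c) of Lemma~\ref{lem:exact}, we obtain
\begin{equation}\label{eq:two}
\norm{f_k(v)}_{L^p}\le C\,2^{k-sk/p},\qquad\norm{f_k(v)-P_k(v)}_{L^p}\le C\,2^{k-s\nu/2}.
\end{equation}
The first estimate bounds $\norm{\Delta_\nu f_k}_{L^p}$ for every $\nu$. For $\nu\ge1$ the second does too, because $\Delta_\nu f_k=\Delta_\nu(f_k-P_k)$ by Lemma~\ref{lem:polar}. Use the first bound for $\nu=0$ and the geometric mean of the two for $\nu\ge1$. Since $s\ge12p\ge24$, we get
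\[
\norm{\Delta_\nu f_k}_{L^p}\le C\,2^k\,2^{-6(k+\nu)}\qquad\text{for all }k,\nu .
\]
By the triangle inequality, the $L^p$ norm of $\norm G_\infty$ is at most
\[
\sum_{k,\nu}\pi_{k\nu}^{-1}\,2^{k+4}\,\norm{\Delta_\nu f_k}_{L^p}\le C\sum_{k,\nu}2^{-k-3\nu}\le C .
\]
For the mean, apply Lemma~\ref{lem:polar} conditionally on $\theta$ and the $\xi_t$, and use $P_k(\mu)=f_k(\mu)$:
\[
\E G=\sum_{k<\kappa}\E[(B_\kappa f_k)\,\omega_k]
=\sum_{k<\kappa}\E[f_k(\mu)\,\omega_k]+\sum_{k<\kappa}\E[B_\kappa(f_k-P_k)\,\omega_k].
\]
By Lemma~\ref{lem:exact}(b), the first sum on the right is within $C2^{\kappa-s\kappa/2}$ of $\varphi(\mu)$ in every coordinate. By \eqref{eq:omega} and \eqref{eq:two}, every coordinate of the second sum has absolute value at most $C\sum_{k<\kappa}4^k2^{-s\kappa/2}$. The total error is at most $C2^{2\kappa-s\kappa/2}\le C2^{-s\kappa/4}\le C\eps$.
\end{proof}

\subsubsection{Estimating the network when the attention scores are fixed}

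Let $\A=(A^{(0)},\dots,A^{(L-1)})$ be any sequence of $n\times n$ row-stochastic matrices. Define $h_i^{(\ell)}[\A]$ and $z_i^{(\ell)}[\A]$ by running the reference network with $A_{ij}^{(\ell)}$ in place of $a_{ij}^{(\ell)}$, summing over all $j\in[n]$.

These vectors are bounded. To see this, put $\lambda=\sup\abs{\sigma'}$ and $o^{(\ell)}=\sigma(0)\W_2^{(\ell)}\one$. Then
\[
\norm{h_i^{(\ell+1)}[\A]-o^{(\ell)}}\le\lambda\beta^3\max_j\norm{h_j^{(\ell)}[\A]}.
\]
Taking $\A$ to be the true attention scores gives $\norm{o^{(\ell)}}\le(1+\lambda\beta^3)\sqrt\alpha$. By induction, $\norm{h_i^{(\ell)}[\A]}\le C$ for every $\A$.

We use the following intermediate model. A \emph{circuit of depth $\ell$} has units at levels $0,\dots,\ell$, and each unit takes a real value at each node. The units at level $0$ are the $d_{in}$ input features. A unit at level $t+1$ is either the constant $\sigma(0)$, or is specified by two linear combinations $v,y$ of the units at level $t$. In the second case, its value at node $i$ is
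\begin{equation}\label{eq:unit}
\Big(\sum_jA_{ij}^{(t)}v_j\Big)\,\sigma'\Big(\sum_jA_{ij}^{(t)}y_j\Big),
\end{equation}
where $v_j,y_j$ are the values of $v,y$ at node $j$. The output is a linear combination of the units at level $\ell$. No coefficient may depend on the node or on $\A$. The \emph{size} of the circuit is the number of units above level $0$. Circuits can be placed side by side, and their sizes add.

\begin{lemma}\label{lem:frozen}
Let $0\le\ell\le L$, $p\ge2$, $\gamma>0$ and $0<\eps<1$. There is a random pair $(F,N)$, where $N$ is an integer with $\E N\le C$, and $F$ assigns to each $\A$ vectors $F_1[\A],\dots,F_n[\A]\in\R^D$ that depend only on $A^{(0)},\dots,A^{(\ell-1)}$, such that:
\begin{enumerate}
\item[(a)] For every realization and every $u\in\R^D$, there is a circuit of depth $\ell$ and size at most $N$ whose output is $u\cdot F_i[\A]$, for all $i$ and $\A$.
\item[(b)] For every fixed $\A$ and $i$,
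\[
\norm{F_i[\A]}\le C\eps^{-\gamma}\ \text{ always},\qquad
\norm{F_i[\A]}_{L^p}\le C,\qquad
\norm{\E F_i[\A]-h_i^{(\ell)}[\A]}\le C\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$, for all $p$ and $\gamma$ at once. For $\ell=0$, take $F_i=x_i$ and $N=0$.

For the step from $\ell$ to $\ell+1$, we drop the superscript $(\ell)$ and the argument $\A$. Let $G$ be the gate of Lemma~\ref{lem:gate} for the parameters $(p,\gamma/2)$, and let $s$ be the corresponding integer. Let $(F^r,N^r)$, $r\ge0$, be copies of the pair for layer $\ell$ with parameters $(ps,\gamma/2)$, independent of each other and of $G$. Define
\[
Z_i^r=\W_1\W_V\sum_jA_{ij}F_j^r,\qquad
F_i=o+\W_2\big(Z_i^0\odot G(Z_i^1,\dots,Z_i^J)\big).
\]
The same gate is used at every node.

(a) In the notation of \eqref{eq:gate},
\[
u\cdot F_i=\sigma(0)\,(u\cdot\W_2\one)+\sum_{t=1}^Jc_t\,\big((\omega\odot\W_2\tp u)\cdot Z_i^0\big)\,\sigma'\Big(\sum_{r=1}^Jw_{tr}\cdot Z_i^r\Big).
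\]
For any vector $w$ we have $w\cdot Z_i^r=\sum_jA_{ij}\,\big((\W_1\W_V)\tp w\big)\cdot F_j^r$. So each of the $J$ summands is a multiple of a unit of the form \eqref{eq:unit}. To supply these units, we need one linear function of $F^0$ and $J$ linear functions of each of $F^1,\dots,F^J$. Hence (a) holds with
\[
N=1+J+N^0+J\sum_{r=1}^JN^r .
\]
By independence, $\E N=1+\E J+(1+\E J^2)\,\E N^0\le C$.

(b) For fixed $\A$ and $i$, the vectors $Z_i^r$ are i.i.d. Let $\mu_i$ be their mean. Since $A$ is row-stochastic, the induction hypothesis and the triangle inequality give
\[
\norm{Z_i^r}\le C\eps^{-\gamma/2},\qquad\norm{Z_i^r}_{L^{ps}}\le C,\qquad\norm{\mu_i-z_i^{(\ell)}[\A]}\le C\eps .
\]
Write $G_i=G(Z_i^1,\dots,Z_i^J)$, which is independent of $Z_i^0$. We have $\norm{F_i}\le C+\beta\norm{Z_i^0}\norm{G_i}_\infty$, so Lemma~\ref{lem:gate} gives the first two bounds. Independence also gives $\E F_i=o+\W_2(\mu_i\odot\E G_i)$. By \eqref{eq:phi} and Lemma~\ref{lem:gate},
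\[
\norm{\E F_i-\W_2\sigma(\mu_i)}\le\beta\norm{\mu_i}\,\norm{\E G_i-\varphi(\mu_i)}_\infty\le C\eps .
\]
Finally, $\norm{\W_2\sigma(\mu_i)-h_i^{(\ell+1)}[\A]}\le\lambda\beta\norm{\mu_i-z_i^{(\ell)}[\A]}\le C\eps$.
\end{proof}

\subsubsection{Assembling the compressed Transformer}

\begin{proof}[Proof of the theorem]
It suffices to obtain errors $C\eps$, since we can then divide $\eps$ by a constant. Let $R=\lceil C_0\eps^{-2}\log(n+\abs{\mathcal U})\rceil$ for a large constant $C_0$.

\emph{Construction.} For each $0\le\ell\le L$ and $r\in[R]$, draw two copies $F^{\ell,r},\widetilde F^{\ell,r}$ from Lemma~\ref{lem:frozen} for layer $\ell$, with $p=2$ and $\gamma=1/2$. Also draw a uniform $g^{\ell,r}\in\{\pm1\}^D$. All draws are independent. For $\ell<L$, define vectors in $\R^R$ by
\[
\widehat q_i^{(\ell)}=\frac1{\sqrt R}\Big(g^{\ell,r}\cdot\W_Q^{(\ell)}F_i^{\ell,r}[\widehat\A]\Big)_{r\in[R]},\qquad
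\widehat k_i^{(\ell)}=\frac1{\sqrt R}\Big(g^{\ell,r}\cdot\W_K^{(\ell)}\widetilde F_i^{\ell,r}[\widehat\A]\Big)_{r\in[R]}.
\]
Here row $i$ of $\widehat A^{(\ell)}=(\widehat a_{ij}^{(\ell)})$ is the softmax of $\widehat q_i^{(\ell)}\cdot\widehat k_j^{(\ell)}$ over $j\in\mathcal N(i)$, and is zero elsewhere. This recursive definition is valid because the queries and keys of layer $\ell$ use only $\widehat A^{(0)},\dots,\widehat A^{(\ell-1)}$. Define the outputs and the decoder by
\[
\widehat y_i=\frac1{\sqrt R}\Big(g^{L,r}\cdot F_i^{L,r}[\widehat\A]\Big)_{r\in[R]},\qquad
\U=\frac1{\sqrt R}\big[g^{L,1}\ \cdots\ g^{L,R}\big].
\]

\emph{Concentration.} Fix $\ell$ and condition on all draws for smaller layer indices. This fixes $\widehat A^{(0)},\dots,\widehat A^{(\ell-1)}$ and leaves the distribution of the draws for layer $\ell$ unchanged. So Lemma~\ref{lem:frozen}(b) applies.

Each quantity $\widehat q_i^{(\ell)}\cdot\widehat k_j^{(\ell)}$ for $\ell<L$, and each $u\cdot\U\widehat y_i$ for $\ell=L$, is now an average of $R$ independent copies of a variable $Y=(g\cdot v)(g\cdot v')$. In the first case, $v=\W_QF_i$ and $v'=\W_K\widetilde F_j$. In the second, $v=F_i$ and $v'=u$. In both cases $g,v,v'$ are independent, so $\E Y=\E v\cdot\E v'$. The norms of $v$ and $v'$ are at most $C\eps^{-1/2}$ and have second moments at most $C$. By Cauchy--Schwarz and \eqref{eq:kh}, for all integers $t\ge2$,
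\[
\E\abs Y^t\le(2t)^t\,\E\norm v^t\,\E\norm{v'}^t\le t!\,C\,(C/\eps)^{t-2},
\]
where $C$ does not depend on $t$, since $t^t\le e^tt!$. By \eqref{eq:bern}, the average differs from $\E Y$ by more than $\eps$ with probability at most $2\exp(-R\eps^2/C)$.

There are at most $Ln^2+n\abs{\mathcal U}$ such quantities. For large $C_0$, a union bound and the bias estimate of Lemma~\ref{lem:frozen} show that, with probability at least $0.9$,
\begin{align}
\big|\widehat q_i^{(\ell)}\cdot\widehat k_j^{(\ell)}-\W_Q^{(\ell)}h_i^{(\ell)}[\widehat\A]\cdot\W_K^{(\ell)}h_j^{(\ell)}[\widehat\A]\big|&\le C\eps,\label{eq:logit}\\
\big|u\cdot\U\widehat y_i-u\cdot h_i^{(L)}[\widehat\A]\big|&\le C\eps\label{eq:out}
\end{align}
for all $\ell<L$, $i,j\in[n]$ and $u\in\mathcal U$.

Each coordinate of $\widehat q^{(\ell)}$, $\widehat k^{(\ell)}$ and $\widehat y$ is computed by a circuit, by Lemma~\ref{lem:frozen}(a). These $(2L+1)R$ circuits have total size $N_{tot}$ with $\E N_{tot}\le CR$. By Markov's inequality, $N_{tot}=\bigO(R)$ with probability at least $0.9$. Fix an outcome where both events hold.

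\emph{Error propagation.} Let $\delta_\ell=\max_i\norm{h_i^{(\ell)}[\widehat\A]-h_i^{(\ell)}}$, so that $\delta_0=0$. Suppose that $\delta_\ell\le C\eps$. By \eqref{eq:logit} and the norm bounds, the compressed and reference logits of layer $\ell$ differ by at most some $\eta\le C\eps$. Hence
\[
e^{-2\eta}\le a_{ij}^{(\ell)}/\widehat a_{ij}^{(\ell)}\le e^{2\eta},\qquad
\sum_{j\in\mathcal N(i)}\abs{a_{ij}^{(\ell)}-\widehat a_{ij}^{(\ell)}}\le e^{2\eta}-1\le C\eps .
\]
It follows that $\delta_{\ell+1}\le\lambda\beta^3(\delta_\ell+C\eps\sqrt\alpha)\le C\eps$. As $L$ is constant, induction gives the attention bounds in every layer, and $\delta_L\le C\eps$. With \eqref{eq:out}, we get $\abs{u\cdot(\T(\X)_i-\U\widehat y_i)}\le C\eps$.

\emph{Conversion to a Transformer.} Place all the circuits side by side. For $\ell<L$, let the embedding of node $i$ after $\ell$ layers list the values of all units at level $\ell$. For $\ell=0$ this is $x_i$. The vectors $\widehat q_i^{(\ell)}$ and $\widehat k_i^{(\ell)}$ are linear functions of this embedding, which defines $\widehat\W_Q^{(\ell)}$ and $\widehat\W_K^{(\ell)}$.

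Let $\widehat\W_V^{(\ell)}$ compute the pair $(v,y)$ of every nonconstant unit at level $\ell+1$. Attention then produces the two averages $(\bar v,\bar y)$ in \eqref{eq:unit}. For a parameter $\tau>0$, let $\widehat\W_1^{(\ell)}$ map this pair to $(\bar y+\tau\bar v,\bar y)$, and let $\widehat\W_2^{(\ell)}$ form
\[
\frac{\sigma(\bar y+\tau\bar v)-\sigma(\bar y)}\tau=\bar v\int_0^1\sigma'(\bar y+t\tau\bar v)\,dt .
\]
A constant unit is a neuron with zero incoming weights. In the last layer, we compose $\widehat\W_2^{(L-1)}$ with the linear map that produces $\widehat y_i$.

The right side above is jointly continuous in $(\tau,\bar v,\bar y)$, and it equals $\bar v\sigma'(\bar y)$ at $\tau=0$. The softmax is also continuous. By induction on the layers, the attention scores and outputs of this Transformer converge to $\widehat a_{ij}^{(\ell)}$ and $\widehat y_i$ as $\tau\to0$. There are finitely many inequalities to preserve, so a small enough $\tau>0$ adds at most $\eps$ to each error. Padding the weight matrices and $\U$ with zeros gives width $d=\max\{R,2N_{tot}\}=\bigO(R)$.
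\end{proof}

\subsection{Proof of Corollary~\ref{cor:euclid}}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the given subspace, and let $\mathcal V$ be a $1/2$-net of its unit sphere with $\abs{\mathcal V}\le5^\rho$. Every $w$ satisfies $\norm{\Pi w}\le2\max_{v\in\mathcal V}\abs{v\cdot w}$. Apply Theorem~\ref{thm:main} with $\mathcal U=\{\W_{out}\tp v:v\in\mathcal V\}$, and call its decoder $\U_0$. Then $\norm{\Pi\W_{out}(\T(\X)_i-\U_0\That(\X)_i)}\le2\eps$. By assumption, $\norm{(I-\Pi)\W_{out}\T(\X)_i}\le\eps$. So $\U=\Pi\W_{out}\U_0$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let $N=\lfloor n/\log n\rfloor$ and $s=\lfloor1/(64\eps^2)\rfloor$. Then $s\ge1/(128\eps^2)$, and $N/s\ge n^{1/4}$ for large $n$. Take $d_{in}=D=N$ and $\W_Q=\W_K=I$. The other weights play no role and can be zero. Let $x_j=e_j$ for $j\le N$. For $i>N$, let $x_i=\one_{S_i}/\sqrt s$, where $\one_{S_i}$ is the indicator vector of a set $S_i\subseteq[N]$ of size $s$. There are $\binom Ns^{n-N}$ such inputs.

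Suppose that all of them admit queries and keys of dimension $d$, and let $\rho=d+1$. We may assume $\rho\le N$, since otherwise the claimed bound already holds. Taking logarithms of the attention ratios, there are numbers $c_i$ with $\abs{\widehat q_i\cdot\widehat k_j-c_i-x_i\cdot x_j}\le\eps$. For $i>N$, the vectors
\[
b_i=\sqrt s\,\big(\widehat q_i\cdot\widehat k_j-c_i\big)_{j\le N}
\]
lie in a subspace $V\subseteq\R^N$ of dimension $\rho$, and $\norm{b_i-\one_{S_i}}_\infty\le\eps\sqrt s\le1/8$.

By Auerbach's lemma, $V$ has a basis $v_1,\dots,v_\rho$ with $\norm{v_t}_\infty=1$ in which the coefficients of every $b\in V$ are at most $\norm b_\infty$ in absolute value. Round each entry of each $v_t$ to the nearest multiple of $1/(9\rho)$, and let $V'$ be the span of the rounded vectors. There are at most $(18\rho+1)^{N\rho}$ possible spaces $V'$. Since $\norm{b_i}_\infty\le9/8$, rounding the basis moves $b_i$ by at most $1/16$. So every $\one_{S_i}$ is within $\ell_\infty$ distance $1/4$ of $V'$.

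For a fixed $V'$, at most $6^\rho$ vectors of $\{0,1\}^N$ are this close to it. Indeed, their approximations in $V'$ have $\ell_\infty$ norm at most $5/4$ and pairwise distances at least $1/2$. The open balls of radius $1/4$ around them in $V'$ are thus disjoint and lie in the ball of radius $3/2$, and we compare volumes. Counting the inputs now gives
\[
\binom Ns^{n-N}\le(18\rho+1)^{N\rho}\,6^{\rho(n-N)} .
\]
The logarithm of the left side is at least $(n/2)\,s\log(N/s)\ge(ns\log n)/8$. The logarithm of the right side is $\bigO(n\rho)$, because $N\log(18N+1)=\bigO(n)$. Hence $d+1=\Omega(s\log n)=\Omega(\eps^{-2}\log n)$. The input that needs the largest dimension proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
\label{app:relu}

We use two published results. First, for every $r\ge8$ there is a list of $\bigO(r^4)$ vectors in $\{\pm1\}^r$ such that any $8$ coordinates of a uniformly chosen member are independent uniform signs \citep{abi}. Second, consider a fixed $\ReLU$ architecture with $P$ parameters, $\Lambda$ layers and a thresholded linear output. Its VC dimension is $\bigO(P\Lambda\log P)$ \citep{bhlm}.

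\begin{proof}
Let $d_{in}=r$ be the least integer with $\binom r4\ge n$, so that $r=\bigO(n^{1/4})$. Choose distinct sets $S_1,\dots,S_n\subseteq[r]$ of size $4$, and let $x_i=\one_{S_i}/2$. Let $g_1,\dots,g_D$ be a list as above, with $D=\bigO(n)$, and let $g$ denote a uniformly chosen member. Define $\chi_j\in\R^D$ by
\[
\chi_j(b)=D^{-1/2}\prod_{t\in S_j}g_b(t).
\]
By $8$-wise independence, $\chi_1,\dots,\chi_n$ are orthonormal, so $D\ge n$. Exactly half the entries of each $\chi_j$ are positive.

For each $y\in\{0,1\}^n$ we define a network $\T_y$. All its query and key matrices are zero. In the first layer, let $\W_V^{(0)}$ have rows $g_b\tp/\sqrt D$, which makes it an isometry. Let $\W_1^{(0)}=I$, and let $\W_2^{(0)}$ have rows $-\chi_1\tp,\dots,-\chi_n\tp$ followed by zeros. For $j\le n$,
\[
h_i^{(1)}(j)=-\E\Big[\prod_{t\in S_j}g(t)\cdot\ReLU\Big(\frac12\sum_{t\in S_i}g(t)\Big)\Big].
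\]
This involves at most $8$ coordinates of $g$. If $j\ne i$, some element of $S_j$ is outside $S_i$, so the expectation is zero. If $j=i$, only the sign patterns with four or three positive signs contribute, and the expectation is $(2-4)/16=-1/8$. Therefore $h_i^{(1)}=e_i/8$.

In the second layer, let $\W_V^{(1)}=I$, let $\W_1^{(1)}$ have columns $y_1\chi_1,\dots,y_n\chi_n$ followed by zeros, and let $\W_2^{(1)}=e_1\one\tp/\sqrt D$. Since $\one\cdot\ReLU(\chi_i)=\sqrt D/2$, we get $\T_y(\X)_i=y_ie_1/16$. All weight matrices and embeddings have norm at most $1$.

Suppose that every $\T_y$ has an approximation of width $d\le\sqrt n$ as in the theorem. Because $\mathcal N(i)=\{i\}$, the map $x_i\mapsto\widehat u\cdot\That(\X)_i$ is an ordinary $\ReLU$ network with $L'$ hidden layers and $P=\bigO(d(d+r))=\bigO(n)$ parameters. Thresholding it at $1/32$ recovers $y_i$. So this architecture shatters $x_1,\dots,x_n$, and $n=\bigO(d(d+r)\log n)$. For large $n$ this excludes $d\le r$, and hence $d=\Omega(\sqrt{n/\log n})$. The labeling $y$ that needs the largest width proves the theorem.
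\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowrank}}
\label{app:lowrank}

We use two concentration bounds for an average of $R$ i.i.d.\ terms. For Euclidean vectors with mean zero, norm at most $c$ and mean squared norm at most $v$, the bound \eqref{eq:bern} holds for the norm of the average \citep{pinelis}. For positive semidefinite $r\times r$ matrices with mean $I$ and operator norm at most $r$, the average has an eigenvalue below $1/2$ with probability at most $re^{-R/(8r)}$ \citep{tropp}.

\begin{lemma}\label{lem:select}
Let $\sigma$ be $1$-Lipschitz and $0<\eps<1/2$. Let $E\subseteq\R^D$ be a subspace of dimension $r=\bigO(n)$ containing $\one$ and $z_1,\dots,z_n$. Suppose that $\norm{z_i}=\bigO(1)$ and that each $\sigma(z_i)$ is within $\bigO(\eps)$ of $E$. Then there are a matrix $\mathbf S$ selecting
\[
R=\bigO\big((r/\eps)\min\{\log n,\ r\log(r/\eps)\}\big)
\]
coordinates and a linear map $\Gamma:\R^R\to E$ such that $\norm{\Gamma\sigma(\mathbf Sz_i)-\sigma(z_i)}=\bigO(\eps)$ for all $i$.
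\end{lemma}

\begin{proof}
Let the columns of $\mathbf B\in\R^{D\times r}$ be an orthonormal basis of $E$. Write $u_b\tp$ for its rows, and put $\Pi=\mathbf B\mathbf B\tp$. Every $w\in E$ satisfies $\abs{w(b)}\le\norm{u_b}\norm w$. Draw $b_1,\dots,b_R$ independently with probabilities $p_b=\norm{u_b}^2/r$, and let $\mathbf S$ select these coordinates. Define
\[
\Sigma=\frac1R\sum_{t=1}^R\frac{u_{b_t}u_{b_t}\tp}{p_{b_t}},\qquad
\Gamma y=\mathbf B\Sigma^{-1}\frac1R\sum_{t=1}^R\frac{u_{b_t}\,y(t)}{p_{b_t}} .
\]
With a large enough constant in $R$, the matrix bound gives $\Sigma\succeq I/2$ with probability at least $0.9$. On this event, $\Gamma\mathbf S$ is the identity on $E$.

For $z\in E$, put
\[
v_z=\sigma(z)-\sigma(0)\one,\qquad e_z=(I-\Pi)v_z=(I-\Pi)\sigma(z),\qquad
w(z)=\frac1R\sum_{t=1}^R\frac{u_{b_t}\,e_z(b_t)}{p_{b_t}} .
\]
Selection commutes with $\sigma$, so $\Gamma\sigma(\mathbf Sz)-\sigma(z)=\mathbf B\Sigma^{-1}w(z)-e_z$. Since $\norm{e_{z_i}}=\bigO(\eps)$, it remains to show that $\norm{w(z_i)}=\bigO(\eps)$ for all $i$.

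For $z,z'\in E$, the Lipschitz condition gives
\[
\abs{e_z(b)-e_{z'}(b)}\le\abs{z(b)-z'(b)}+\norm{u_b}\norm{v_z-v_{z'}}\le2\norm{u_b}\norm{z-z'} .
\]
Thus $w$ is $2r$-Lipschitz on $E$. Taking $z'=0$ shows that each summand of $w(z_i)$ has norm at most $2r\norm{z_i}=\bigO(r)$. Each summand also has mean $\mathbf B\tp e_{z_i}=0$ and mean squared norm at most $r\norm{e_{z_i}}^2=\bigO(r\eps^2)$. The vector bound gives
\[
\Pr(\norm{w(z_i)}>\eps)\le2\exp(-\Omega(R\eps/r)).
\]
Take a maximal $(\eps/r)$-separated subset of $\{z_1,\dots,z_n\}$. By a volume comparison in $E$, it has at most $\min\{n,\bigO(r/\eps)^r\}$ points. With probability at least $0.9$, we have $\norm{w(z)}\le\eps$ at all of them. The Lipschitz bound then gives $\norm{w(z_i)}\le3\eps$ for every $i$.
\end{proof}

\begin{proof}[Proof of the theorem]
We build the layers in order and maintain the following invariant. There are a subspace $E_\ell$ of dimension at most $(\ell+1)(\rho+1)$ and vectors $\bar h_i^{(\ell)}\in E_\ell$ with $\norm{\bar h_i^{(\ell)}-h_i^{(\ell)}}=\bigO(\eps)$. The compressed network holds the coordinates of $\bar h_i^{(\ell)}$ in a basis of $E_\ell$. For $\ell=0$, we project the inputs onto the given subspace and absorb this projection into the first layer.

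The attention step follows \citet{source}. The bilinear form $\W_Qh\cdot\W_Kh'$, restricted to $E_\ell$, is computed exactly by queries and keys of dimension $\dim E_\ell$. The resulting logits are within $\bigO(\eps)$ of the reference logits, so $a_{ij}^{(\ell)}/\widehat a_{ij}^{(\ell)}=1+\bigO(\eps)$. We use the coordinates of $\bar h_j^{(\ell)}$ as the values. Then
\[
\bar z_i=\W_1\W_V\sum_{j\in\mathcal N(i)}\widehat a_{ij}^{(\ell)}\bar h_j^{(\ell)}
\]
is a linear function of the attention output. It satisfies $\norm{\bar z_i-z_i^{(\ell)}}=\bigO(\eps)$ and $\norm{\bar z_i}=\bigO(1)$.

Let $E$ be spanned by $\W_1\W_VE_\ell$, by $\one$, and by the subspace assumed for the vectors $\sigma(z_i^{(\ell)})$. Then $\dim E\le\dim E_\ell+\rho+1=\bigO(\rho)$, and each $\sigma(\bar z_i)$ is within $\bigO(\eps)$ of $E$. Apply Lemma~\ref{lem:select} to the vectors $\bar z_i$. Let $\widehat\W_1$ compute $\mathbf S\bar z_i$, and let $\widehat\W_2$ compute the coordinates of
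\[
\bar h_i^{(\ell+1)}=\W_2\Gamma\sigma(\mathbf S\bar z_i)\in E_{\ell+1}:=\W_2E .
\]
The lemma and the Lipschitz condition give $\norm{\bar h_i^{(\ell+1)}-h_i^{(\ell+1)}}=\bigO(\eps)$ for every $i$, which restores the invariant. After $L$ layers, let the columns of $\U$ be the chosen basis of $E_L$, and pad all matrices with zeros to the stated width.
\end{proof}

\end{document}
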